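# The Price of Vector-Valued Estimation Functions in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning (RL) with general function approximation multiply an eluder-type dimension by a metric entropy. The Admissible Bellman Characterization (ABC) framework of Chen et al. (2022) allows vector-valued estimation functions. The entropy can then grow linearly with the number $d_s$ of coordinates, even if the eluder dimension $d$ is constant. We determine what these coordinates cost for bounded model-based estimation functions. Our algorithm has regret
$$\exp\Big(\sqrt{\tfrac12\log(Cd)\log d_s}\Big)\sqrt T$$
up to logarithms and polynomial factors in the other parameters, with no dependence on the size of the hypothesis class. We prove a lower bound of the same form with $d/C$ in place of $Cd$. For fixed large $d$, the price is therefore below every power of $d_s$ and above every power of $\log d_s$. The least-squares confidence sets of the OPERA algorithm pay $\sqrt{d_s}$, whatever their radius. Our bounds extend to finite discriminator classes without global discriminator optimality.

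## 1 Introduction

An RL agent in a large environment rarely visits the same state twice. It must generalize through a hypothesis class, and a central task of RL theory is to find which properties of that class govern the cost of learning.

Several structural conditions are known to control exploration. They include the eluder dimension (Russo and Van Roy, 2013; Osband and Van Roy, 2014), Bellman rank (Jiang et al., 2017), witness rank (Sun et al., 2019), Bellman eluder dimension (Jin et al., 2021) and bilinear structure (Du et al., 2021). Chen et al. (2022) brought these together in the ABC framework. Their algorithm OPERA has regret of order $(H/\kappa)\sqrt{T\dim_{\rm FE}\log N}$. Here $H$ is the horizon, $\kappa$ is a Bellman dominance constant, $\dim_{\rm FE}$ is the functional eluder dimension and $N$ is a covering number.

A distinctive feature of that framework is that its estimation function takes values in $\mathbb R^{d_s}$ and may be indexed by discriminators. This changes the role of $\log N$. For a scalar regression class of eluder dimension $d$, the entropy is dispensable, because $\exp(\tilde O(d))$ experts can track the class. With $d_s$ coordinates, the same argument gives entropy $\tilde O(d\,d_s)$. Yet the mean of a bounded random vector can be estimated at a dimension-free rate, so the factor $d_s$ would be unnecessary for an agent that could resample each state-action pair. An online agent cannot do so, which leads to the following question:

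> *For a given eluder dimension, how much regret does it cost that the estimation function is vector-valued?*

We answer this question for bounded model-based estimation functions. Our contributions are as follows.

- We give an algorithm, Optimism with Cascaded Lists (OCL), that replaces $\sqrt{\log N}$ by $\exp\big(\sqrt{\frac12\log(Cd)\log K}\big)$. One may take $K$ to be either $\log N$ or the number of coordinates. The main tool is a regression inequality: predicting a list of $e^{O(\lambda)}$ points divides the entropy term by $\lambda$.
- We prove that this rate is unavoidable, using a tower of wiretap codes. The two bounds agree in the leading constant of the exponent as $d$ grows.
- We show that OPERA has regret $\Omega(\sqrt{d_sT})$ on an instance with $d\le5$. A sharper analysis of that algorithm could therefore not give our bound.

| Result | Type | Factor multiplying $\sqrt T$ |
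|---|---|---|
| Osband and Van Roy (2014); Chen et al. (2022) | upper | $\sqrt{\log N}$, which can be $\sqrt{d_s}$ |
| Proposition 11 | lower, for OPERA | $\sqrt{d_s}$ |
| **Theorem 9** | upper | $\exp\sqrt{\frac12\log(2^{11}d)\log d_s}$ |
| **Theorem 10** | lower, for all algorithms | $\exp\sqrt{\frac12\log(d/9)\log d_s}$ |

*Table 1: Regret for estimation functions of bounded Euclidean norm. Logarithms and polynomial factors in $d$, $H$ and $1/\kappa$ are omitted.*

**Organization.** §2 gives the preliminaries. §3 introduces list estimation. §4 states the algorithm and the results, and §5 concludes. Related work and all proofs are in the appendix.

**Notation.** Logarithms are natural unless a base is shown. We write $\bar\mu$ for the mean of a probability measure $\mu$, and $o_h=(s_h,a_h,s_{h+1})$ for a transition. $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

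## 2 Preliminaries

We consider an episodic Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, horizon $H$, initial state $s_1$ and unknown kernels $\mathbb P_h$. The rewards $r_h\ge0$ are known and sum to at most one along any trajectory. We take $\mathcal S$ and $\mathcal A$ countable, only so that all selection rules below are measurable. An agent playing $\pi^1,\dots,\pi^T$ has
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V_1^*(s_1)-V_1^{\pi^t}(s_1)\big].$$

**Hypothesis Classes.** A hypothesis $f\in\mathcal F$ specifies kernels $\mathbb P_{h,f}$. Its optimal value functions are $Q_{h,f}$ and $V_{h,f}$, and its greedy policy is $\pi_f$. Expectations $\mathbb E_\pi$ refer to the true MDP.

**Assumption 1 (Realizability).** The true kernels are those of some $f^*\in\mathcal F$.

**Eluder Dimension.** We use the vector-valued version of Osband and Van Roy (2014).

**Definition 2 (Eluder Dimension).** Let $\mathcal M$ be a class of functions into a normed space. Then $\dim_{\rm E}(\mathcal M,\epsilon)$ is the largest length of a sequence $x_1,x_2,\dots$ with the following property. For some $\epsilon'\ge\epsilon$, every index $t$ admits $m,m'\in\mathcal M$ with
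$$\sum_{i<t}\|m(x_i)-m'(x_i)\|^2\le\epsilon'^2<\|m(x_t)-m'(x_t)\|^2 .$$

## 3 List Estimation Framework

We specify the estimation functions in §3.1 and the two components of our estimator in §3.2.

### 3.1 Vector-Valued Estimation Functions

Let $\mathcal V$ be a finite set of discriminator indices. Equip $(\mathbb R^{d_s})^{\mathcal V}$ with the norm $\|z\|=\max_v\|z_v\|_2$. Denote its unit ball by $\mathbb B$ and its dual norm by $\|\cdot\|_*$. The *Euclidean case* is $|\mathcal V|=1$.

**Definition 3 (Model-Based Estimation Function).** For a known map $\psi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb B$, put
$$m_{h,f}(s,a)=\mathbb E_{s'\sim\mathbb P_{h,f}(\cdot|s,a)}\,\psi(s,a,s'),\qquad \ell_h(o_h,f)=m_{h,f}(s_h,a_h)-\psi(o_h).$$

This function satisfies the decomposability condition of Chen et al. (2022). They use $\psi=s'$ for nonlinear regulators and $\psi_v=v$ for witness rank. We use the coupling function that they introduce for regulators:
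$$G_h(f,g)=\Big(\mathbb E_{\pi_g}\|m_{h,f}(s_h,a_h)-m_{h,f^*}(s_h,a_h)\|^2\Big)^{1/2}.$$

**Assumption 4 (Bellman Dominance).** For some $\kappa\in(0,1]$ and all $h,f$,
$$\kappa\,\big|\mathbb E_{\pi_f}[Q_{h,f}(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1})]\big|\le G_h(f,f).$$

Our bounds involve two parameters.

- The integer $d\ge1$ bounds $\dim_{\rm E}(\{m_{h,f}\}_{f\in\mathcal F},T^{-1/2})$ for every $h$.
- The number $K\ge2$ is such that, for each $(h,s,a)$, the set $\{m_{h,f}(s,a)\}_{f\in\mathcal F}$ has a $T^{-1/2}$-cover by at most $(3T)^K$ points of $\mathbb B$.

By the volume bound, $K=\max(2,d_s|\mathcal V|)$ is always valid. So is $K=\max(2,\log N)$, where $N$ bounds the uniform $T^{-1/2}$-covering number of each class $\{m_{h,f}\}_f$. For a confidence level $\delta\in(0,1)$, set
$$\tau=7\log(2|\mathcal V|),\qquad\iota=\log(21THK/\delta),\qquad D=2^{11}d .$$

**Comparison with the ABC Class.** Every $Q$-type ABC class with this estimation function satisfies Assumption 4, because its coupling function is dominated by $G_h$. We do not assume global discriminator optimality.

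We do measure complexity by the eluder dimension of the means, since the functional eluder dimension cannot replace the entropy even for $d_s=1$. For example, take a bandit with $n$ uniform contexts $c$, actions $a=\pm1$, and a mean outcome proportional to $a\,b(c)$ for unknown signs $b(c)$. Its functional eluder dimension is one, while its minimax regret is of order $\sqrt{nT}$.

### 3.2 Lists and Experts

Fix $h$ and drop it from the notation. In episode $t$, write
$$x_t=(s_h^t,a_h^t),\qquad Y_t=\psi(o_h^t),\qquad Z_t=m_{f^*}(x_t).$$
A sequence is *predictable* if its $t$-th term is determined by the history up to and including $x_t$. It may depend on $f^*$. Given that history, $Y_t$ has mean $Z_t$.

For $\lambda\ge1$ and a probability measure $\mu$ on $\mathbb B$, define
$$\Lambda_\mu(\theta)=\log\mathbb E_{Y\sim\mu}e^{\langle\theta,Y\rangle},\qquad
\Gamma_\mu(z)=\max_\theta\Big\{\langle\theta,z\rangle-\Lambda_\mu(\theta)-\frac{\|\theta\|_*^2}{4\lambda}\Big\}.\tag{1}$$

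**Definition 5 (List of a Measure).** A point $u\in\mathbb B$ is *$k$-heavy* if the average of $k$ independent draws from $\mu$ lies within $\sqrt{\tau/k}$ of $u$ with probability at least $e^{-2\tau\lambda}/4$. The list $L(\mu)$ consists of $0$ and, for each $1\le k\le\lceil4\tau T\rceil$, a maximal set of $k$-heavy points at pairwise distances greater than $2\sqrt{\tau/k}$.

The first component turns experts into lists.

**Definition 6 (Forecaster).** Let $\mathcal E$ be a finite set of experts with predictable predictions $z_{e,t}\in\mathbb B$. The forecaster with parameter $\lambda$ starts from uniform weights $p_1$. In round $t$ it chooses a measure $\mu_t$ and, for each predicted value $z$, a maximizer $\theta_t(z)$ in the definition of $\Gamma_{\mu_t}(z)$. It chooses them so that
$$\sum_e p_t(e)\,w_t(z_{e,t},y)\le1\quad\text{for all }y\in\mathbb B,\qquad w_t(z,y):=e^{\langle\theta_t(z),y\rangle-\Lambda_{\mu_t}(\theta_t(z))}.\tag{2}$$
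It outputs $L(\mu_t)$ and $\bar\mu_t$, and then updates $p_{t+1}(e)\propto p_t(e)\,w_t(z_{e,t},Y_t)$.

**Lemma 7.** Such $\mu_t$ and $\theta_t$ always exist.

The second component turns lists into experts. Let
$$\mathcal R=\{2^k/\sqrt T:\ 0\le k\le\lceil\log_2(2\sqrt T)\rceil\}.$$
Note that $|\mathcal R|\le\iota$.

**Definition 8 (Experts Built on Lists).** Let $L_t\subset\mathbb B$ be predictable nonempty lists of size at most $e^W$. An expert is a set of at most $d|\mathcal R|$ *hints* $(t,i,r)$ with distinct times $t\le T$, indices $1\le i\le e^W$ and radii $r\in\mathcal R$. In round $t$ it acts as follows.

- If it holds a hint $(t,i,r)$, it predicts the $i$-th point $u$ of $L_t$, counted cyclically. It records the constraint $\|m_f(x_t)-u\|\le r$.
- Otherwise it picks, by a fixed rule, some $f\in\mathcal F$ satisfying its recorded constraints and predicts $m_f(x_t)$. It predicts $0$ if there is no such $f$.

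## 4 Algorithm and Main Results

### 4.1 The OCL Algorithm

OCL alternates the two components. Each pass multiplies the bound on the squared error by $D$. In exchange, the $j$-th pass divides the bound on the log-size of the lists by $D^j$. After $J$ passes the error has grown by $D^J$ and the log-size has shrunk by about $D^{J^2/2}$. This is the source of the square root in the exponent.

Let $J$ be the least positive integer with $D^{J(J+1)/2}\ge K$. Put
$$\lambda_j=\iota\,D^{(j+1)+\dots+J}\quad(0\le j\le J),\qquad\lambda_{J+1}=1,\qquad\beta=10^5\,\tau d^2\iota^2D^J .$$

**Algorithm 1: Optimism with Cascaded Lists (OCL).** For $t=1,\dots,T$:

1. Choose $f^t$ to maximize $V_{1,f}(s_1)$ subject to
$$\sum_{i<t}\|m_{h,f}(s_h^i,a_h^i)-\widehat Z_h^i\|^2\le\beta\quad\text{for all }h.\tag{3}$$
2. Run $\pi^t=\pi_{f^t}$ for one episode.
3. For each $h$, run one round of a separate cascade.
   - The level-$0$ list is a $T^{-1/2}$-cover of $\{m_{h,f}(s_h^t,a_h^t)\}_f$ of size at most $(3T)^K$.
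   - Level $j=1,\dots,J+1$ is the forecaster with parameter $\lambda_j$ whose experts are built on the lists of level $j-1$, with $W=4\tau\lambda_{j-1}$.
   - Set $\widehat Z_h^t$ to the mean output by level $J+1$. Then update all levels with $\psi(o_h^t)$.

If (3) is infeasible, take any $f^t$. If the maximum is not attained, take a $1/T$-maximizer, which adds at most one to the regret. The guarantee is statistical: OCL is not computationally efficient.

### 4.2 Regret Bounds

**Theorem 9 (Regret Bound of OCL).** Under Assumptions 1 and 4, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)=O\left(\frac{Hd^2}{\kappa}\,\exp\Big(\sqrt{\tfrac12\log(2^{11}d)\log K}\Big)\sqrt{\tau\iota^3\,T}\right).$$

The proof is in §B. In the Euclidean case, taking $K=d_s$ removes the size of $\mathcal F$ entirely. Taking $K=\log N$ instead replaces $\sqrt{\log N}$ by $(\log N)^{o(1)}$ for fixed $d$.

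**Theorem 10 (Lower Bound).** Let $d\ge1000$, $d_s\ge d^5$ and $T\ge d_s$. There is a Euclidean instance with $H=3$, two actions, $\kappa=1$, $\log|\mathcal F|\le d_s$ and eluder dimension at most $d$ at every scale, with the following property. For every algorithm, some $f^*\in\mathcal F$ gives
$$\mathbb E\,\mathrm{Regret}(T)=\Omega\left(\frac{1}{d\sqrt{\log d_s}}\,\exp\Big(\sqrt{\tfrac12\log(d/9)\log d_s}\Big)\sqrt T\right).$$

Let $\mathfrak R$ be the largest minimax expected regret over Euclidean instances with parameters $(d,d_s,T)$, $H=3$ and $\kappa=1$. Suppose that $d\to\infty$, $\log d=o(\log d_s)$ and $d_s\le T\le d_s^{O(1)}$. The two theorems then give
$$\log\frac{\mathfrak R}{\sqrt T}=(1+o(1))\sqrt{\tfrac12\log d\,\log d_s}.$$

In the Euclidean case, OPERA plays the most optimistic hypothesis whose loss $\sum_{i<t}\|\ell_h(o_h^i,f)\|^2$ is within a given radius of the minimum over $\mathcal F$, for every $h$.

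**Proposition 11 (OPERA Pays for Every Coordinate).** For $T\ge d_s\ge26$, there is a Euclidean instance with $H=3$, $\kappa=1$ and eluder dimension at most $5$ on which OPERA has expected regret $\Omega(\sqrt{d_sT})$ for every radius.

Both lower bounds are proved in §C.

### 4.3 Implications for Specific MDP Instances

**Generalized Linear Dynamics.** Suppose that states lie in the Euclidean unit ball and
$$s_{h+1}=\sigma\big(U_{h,f}\,\phi(s_h,a_h)\big)+\xi_h .$$
Here $\phi\in\mathbb R^{d_\phi}$ is known, $\|\phi\|_2\le1$ and $\|U_{h,f}\|_{\rm op}\le1$. The noise is centered and has the same law under all hypotheses. The known link $\sigma$ satisfies
$$\|u-u'\|_2/b\le\|\sigma(u)-\sigma(u')\|_2\le\|u-u'\|_2.$$
It may mix coordinates and need not be monotone. The entropy of such a class can be of order $d_sd_\phi$.

**Corollary 12.** Suppose all $V_{h,f}$ are $L$-Lipschitz, with $L\ge1$. For every fixed $c>0$, OCL has regret
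$$\tilde O\big(HL\,(b^2d_\phi)^{2+1/(8c)}\,d_s^{\,c}\sqrt T\big).$$

**Finite Discriminator Classes.** Take $d_s=1$ and $\psi_v=v$, with $|v|\le1$. Assumption 4 holds, for example, if every $\kappa V_{h+1,f}$ is a convex combination of the functions $\pm v(s,a,\cdot)$.

**Corollary 13.** For $|\mathcal V|\ge2$, Theorem 9 holds with $K=|\mathcal V|$. Theorem 10 holds in this setting with $|\mathcal V|$ in place of $d_s$.

Thus the entropy of the model class can be traded for $|\mathcal V|^{o(1)}$, but not for any power of $\log|\mathcal V|$.

## 5 Conclusion and Future Work

For bounded model-based estimation functions, we have identified the cost of vector values up to lower-order terms in the exponent. The polynomial factors in $d$ and $H$ are not optimized.

Two settings lie outside these results. In model-free estimation functions, the regression target depends on the hypothesis. In the Gaussian regulator of Kakade et al. (2020), the noise has norm of order $\sqrt{d_s}$, so normalizing it reintroduces the dimension and Theorem 9 gives no improvement. It would also be useful to find classes for which the cascade can be computed efficiently.

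# Appendix

§A reviews related work. §B proves Theorem 9 from three lemmas. §C proves the lower bounds and the corollaries. §D proves the lemmas.

## A Related Work

**RL with General Function Approximation.** The closest results are those of Osband and Van Roy (2014) and Chen et al. (2022). Later work widens the structural conditions (Agarwal and Zhang, 2022; Zhong et al., 2022; Liu et al., 2023) or sharpens the dependence on horizon and variance (Huang et al., 2023; Wang et al., 2024). These bounds keep a polynomial dependence on the entropy.

For linear mean embeddings, ridge regression avoids the output dimension (Chowdhury and Oliveira, 2022). Sun et al. (2019) remove the size of the discriminator class at the cost of the model entropy, which is the opposite trade to Corollary 13. We know of no earlier bound that is subpolynomial in the entropy for all vector-valued classes of small eluder dimension.

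**Online and List Learning.** Li et al. (2022) compare the eluder dimension with the dimensions of online learning. Definition 8 adapts the expert construction of Ben-David et al. (2009). Brukhim et al. (2022) reduce a large label set to lists and then compress, and Pabbaraju and Sarmasarkar (2025) study list regression with scalar labels. In those works the list should contain the observed label. Here it must approximate a mean that can be far from every observation. Constraint (3) follows the online-to-confidence-set conversion of Abbasi-Yadkori et al. (2012).

**Tools from Geometry and Information Theory.** Lemma 17 combines Maurey's empirical method (Pisier, 1981) with the disjoint-balls argument used for the dual Sudakov inequality (Ledoux and Talagrand, 1991). Condition (2) parallels the optimality conditions of rate-distortion theory (Blahut, 1972). The lower bound uses coset coding for wiretap channels (Ozarow and Wyner, 1984) and the comparison with erasure channels of Polyanskiy and Wu (2017).

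## B Proof of Main Results

We prove Theorem 9. Fix $h$ and use the notation of §3.2.

An expert class *tracks* a predictable sequence $z_t^\circ$ if, on every sample path, some expert predicts $z_t^\circ$ in all $T$ rounds. That expert may depend on the path. The *error* of the sequence is $\alpha=\sum_t\|z_t^\circ-Z_t\|^2$.

**Step 1: From Lists to Experts.**

**Lemma 14.** The class $\mathcal E$ of Definition 8 has $\log|\mathcal E|\le d\iota(W+2\iota)$. It tracks a predictable sequence with
$$\alpha\le16d\sum_t\operatorname{dist}(Z_t,L_t)^2+4d .$$

**Step 2: From Experts to Lists.**

**Lemma 15.** Suppose $\mathcal E$ tracks a predictable sequence with error $\alpha$. With probability at least $1-e^{-\iota}$, the forecaster satisfies the following.

(i) If $\lambda\ge\iota$, then
$$\sum_t\operatorname{dist}(Z_t,L(\mu_t))^2\le\frac{32\log|\mathcal E|}{\lambda}+66\alpha+128\iota+4 .$$
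In this case $\log|L(\mu_t)|\le4\tau\lambda$ on every path.

(ii) If $\lambda=1$, then $\sum_t\|\bar\mu_t-Z_t\|^2\le6\log|\mathcal E|+14\alpha+24\iota$.

**Step 3: The Cascade.** Let $\beta_j$ be the sum over $t$ of the squared distance from $Z_t$ to the level-$j$ list. Then $\beta_0\le1$.

For $0\le j\le J$, the level-$j$ lists have log-size at most $4\tau\lambda_j$. For $j=0$ this follows from $\lambda_0\ge K\iota$, and otherwise from Lemma 15. By Lemma 14, the experts of level $j$ therefore satisfy $\log|\mathcal E|\le6d\tau\iota\lambda_{j-1}$.

For $1\le j\le J$ we have $\lambda_{j-1}/\lambda_j=D^j$. Lemmas 14 and 15(i) give
$$\beta_j\le192\,d\tau\iota D^j+66(16d\beta_{j-1}+4d)+128\iota+4\le0.52\,D\beta_{j-1}+200\,d\tau\iota D^j .$$
By induction, $\beta_j\le420\,d\tau\iota D^j$. At level $J+1$, Lemma 15(ii) and $\lambda_J=\iota$ give
$$\sum_t\|\widehat Z_h^t-Z_t\|^2\le36\,d\tau\iota^2+14(16d\beta_J+4d)+24\iota\le\beta.\tag{4}$$

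**Step 4: Feasibility of $f^*$ and Cumulative Error.** Suppose (4) holds for all $h$. Then $f^*$ satisfies (3) in every episode, so $V_{1,f^t}(s_1)\ge V_1^*(s_1)$. The triangle inequality also gives
$$\sum_{i<t}\|m_{f^t}(x_i)-Z_i\|^2\le4\beta\quad\text{for all }t.\tag{5}$$

**Lemma 16.** Let $\Delta_t=\|m_{f^t}(x_t)-Z_t\|$. If (5) holds, then $\sum_t\Delta_t^2\le1+4d+4d\beta\log(4T)$.

Given the earlier episodes, $\Delta_t^2\in[0,4]$ has mean $G_h(f^t,f^t)^2$. Any random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply this conditionally to $\Delta_t^2/4$ and use Markov's inequality. With probability at least $1-e^{-\iota}$,
$$\sum_tG_h(f^t,f^t)^2\le2\sum_t\Delta_t^2+8\iota=O(d\beta\iota).$$

**Step 5: Combining the Bounds.** By the minimality of $J$,
$$J\le1+\sqrt{2\log K/\log D}.$$
The total failure probability is thus at most $H(J+2)e^{-\iota}\le\delta$. Telescoping gives the identity (Jiang et al., 2017)
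$$V_{1,f}(s_1)-V_1^{\pi_f}(s_1)=\sum_h\mathbb E_{\pi_f}[Q_{h,f}(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1})].$$
By optimism, Assumption 4 and the Cauchy–Schwarz inequality,
$$\mathrm{Regret}(T)\le\frac1\kappa\sum_{h,t}G_h(f^t,f^t)=O\Big(\frac H\kappa\sqrt{Td\beta\iota}\Big).$$
Substituting $\beta$ and $D^J\le D\exp\sqrt{2\log D\log K}$ proves the theorem. ∎

## C Proofs for Specific Examples

Both lower bounds use the following three-step MDP.

1. From $s_1$, the agent moves to a uniform context $c\in[n]$.
2. It plays $a\in\{\pm1\}$ and moves to a vector $y$ in the unit ball.
3. It receives reward $(1+y_0)/2$, where $y_0$ is the first coordinate of $y$.

We set $\psi=y$ on the second transition, padded with zeros, and $\psi=0$ elsewhere. Hypotheses differ only in the law of $y$ given $(c,a)$. Since the reward is affine in $y_0$, Assumption 4 holds with $\kappa=1$.

We use one observation about the eluder dimension:

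> $(\star)$ Suppose that for each pair of distinct hypotheses, $\|m_f(c,a)-m_g(c,a)\|^2$ is positive and varies over $(c,a)$ by a factor of at most $k\in\mathbb N$. Then the eluder dimension is at most $k$ at every scale.

Indeed, only pairs $(c,a)$ can occur in Definition 2, and the inequality at index $t$ forces $t-1<k$.

### C.1 Proof of Theorem 10

Each block of $y$ encodes the secret bits of the preceding block at a smaller amplitude. This keeps the eluder dimension small. A pad hides that encoding, and the pad is the secret of the next block.

**Step 1: Parameters.** In this subsection only, put
$$q=\lfloor d/8\rfloor,\qquad J=\big\lfloor\sqrt{2\log_qd_s}\big\rfloor-1,\qquad n=q^J,\qquad M=J(J+3)/2 .$$
Then $q\ge125$, $J\ge2$ and $T\ge d_s\ge q^{(J+1)^2/2}\ge n^2$.

Define pad lengths and block lengths by
$$u_0=1,\qquad u_j=u_{j-1}\,q^{\max(J-j,0)}\ \ (1\le j<M),\qquad u_M=0,$$
$$k_0=1,\qquad k_j=24\,n\,u_{j-1}\ \ (1\le j\le M).$$
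For $1\le j<M$, we have $\sqrt n\le u_j\le q^{J(J-1)/2}$ and $u_j\le nu_{j-1}$. Hence
$$\sum_jk_j\le25M\,q^{J(J+1)/2}\le q^{(J+1)^2/2}\le d_s .$$

**Step 2: Hypotheses.** A hypothesis is $b=(b_0,\dots,b_{M-1})$, where $b_j=(b_j(c))_{c\in[n]}$ and $b_j(c)\in\mathbb F_2^{u_j}$. It has at most $d_s$ bits. Fix binary matrices $A_j$ of size $k_j\times nu_{j-1}$ and $B_j$ of size $k_j\times u_j$. Define the words
$$w_0(c)=b_0(c),\qquad w_j(c)=A_jb_{j-1}+B_jb_j(c)\quad(1\le j\le M),$$
where the second term is absent for $j=M$. Put
$$\gamma^2=\frac{n}{4800\,T},\qquad\rho_j=\gamma q^{-j/2}.$$

At $(c,a)$, draw independent signs $\xi_{j,i}$ with means $\rho_j(-1)^{w_j(c)_i}$. Block $j$ of $y$ is $\xi_j/\sqrt{(M+1)k_j}$, except that block $0$ is also multiplied by $a$. Thus $\|y\|_2=1$.

We will choose the matrices so that
$$A_jv+B_jv'\text{ has Hamming weight at least }k_j/4\quad\text{whenever }v\ne0.\tag{6}$$
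For uniformly random matrices, Hoeffding's inequality bounds the probability that (6) fails by
$$\sum_{j\ge1}2^{2nu_{j-1}}e^{-k_j/8}\le Me^{-n}\le\tfrac12 .$$

**Step 3: Eluder Dimension.** Let $j$ be the first level at which $b$ and $b'$ differ. Their means agree on all blocks below $j$. By (6), their words differ on at least a quarter of block $j+1$, in every context. Hence, at every $(c,a)$,
$$\frac{\rho_j^2}{q(M+1)}\le\|m_b-m_{b'}\|^2\le\sum_{i\ge j}\frac{4\rho_i^2}{M+1}\le\frac{8\rho_j^2}{M+1}.$$
By $(\star)$, the eluder dimension is at most $8q\le d$.

**Step 4: Reduction to Erasures.** Draw $b$ uniformly and fix a context $c_0$. Let $U=b_0(c_0)$. The *data* consist of the contexts and the signs $\xi$ of all $T$ episodes. They do not depend on the actions.

We use the strong data-processing inequality for the binary symmetric channel (Ahlswede and Gács, 1976). It states that if $U\to X\to\xi$ is a Markov chain with $X,\xi\in\{\pm1\}$ and $\mathbb E[\xi|X]=\rho X$, then $I(U;\xi)\le\rho^2I(U;X)$. The right side is exactly the information in an observation that reveals $X$ with probability $\rho^2$ and is otherwise erased.

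Apply this to one sign at a time, conditionally on the contexts and all other observations. By the chain rule, $I(U;\text{data})$ is at most the corresponding information in the *erasure experiment*. In that experiment, each visit to $c$ reveals each bit of $w_j(c)$ independently with probability $\rho_j^2$.

**Step 5: Secrecy.** The *pattern* of contexts and revealed positions is independent of $b$ and of the matrices. Call it *good* if both of the following hold.

- No bit of level $M$ is revealed.
- For every $c$ and $1\le j<M$, the rows of $B_j$ at the revealed positions of $w_j(c)$ are linearly independent.

With probability at least $1-ne^{-T/(3n)}$, no context is visited more than $2T/n$ times. Given such contexts, the positions of $w_j(c)$ are revealed independently, each with probability at most $q^{-j}/2400$.

For $1\le j<M$, the number $R$ of revealed positions therefore has mean at most $nq^{-j}u_{j-1}/100\le u_j/100$. For random $B_j$, the corresponding rows are dependent with probability at most
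$$\mathbb E\,2^{R-u_j}\le2^{-u_j}e^{u_j/100}\le e^{-\sqrt n/2}.$$
At level $M$, the expected number of revealed positions over all contexts is at most $n^2q^{-M}u_{M-1}/100=1/100$.

Averaged over the matrices, the pattern is thus bad with probability at most
$$ne^{-n/3}+Mne^{-\sqrt n/2}+\tfrac1{100}\le\tfrac1{50},$$
where we used $n\ge125^2$ and $M\le n$. Since (6) has probability at least $1/2$, we can fix matrices that satisfy (6) and give a bad pattern with probability at most $1/25$.

Condition on a good pattern. Given $b_0,\dots,b_{j-1}$, the revealed bits of level $j\ge1$ are uniform, because the pads $b_j(c)$ are independent and uniform. The words of lower levels depend only on $b_0,\dots,b_{j-1}$. By induction, the revealed bits of all levels $j\ge1$ are jointly independent of $b_0$.

Level $0$ reveals $U$ itself with probability at most $T\gamma^2/n=1/4800$. Otherwise it reveals only other entries of $b_0$. Therefore
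$$I(U;\text{data})\le\Big(\frac1{25}+\frac1{4800}\Big)\log2\le\frac18 .$$

**Step 6: Regret.** By Pinsker's inequality, any guess of $b_0(c_0)$ from the data is wrong with probability at least $1/4$. Each new context is independent of $b$ and of the past. So in every episode, the agent misses the optimal action $(-1)^{b_0(c)}$ with probability at least $1/4$. Each miss costs $\gamma/\sqrt{M+1}$.

The regret averaged over $b$ is therefore $\Omega\big(\sqrt{nT/(M+1)}\big)$. The theorem follows from
$$n\ge q^{-2}\exp\sqrt{2\log q\log d_s},\qquad M+1\le2\log d_s,\qquad d/9\le q\le d.\qquad∎$$

### C.2 Proof of Proposition 11

Let $n=\lfloor(d_s-2)/24\rfloor$ and $\gamma=\sqrt{n/T}/24$. A random linear code as in (6) gives unit vectors $v_b\in\mathbb R^{24n}$, indexed by $b\in\{\pm1\}^n$, at pairwise distances at least one. Let $\xi$ denote a random sign. The hypotheses are:

- the true model, with $y=\frac12(\gamma a,\ \xi,\ 0)$ and $\mathbb E\xi=0$;
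- a decoy for each $b$, with $y=\frac12(-2\gamma a,\ \xi,\ \gamma v_b)$ and $\mathbb E\xi=\gamma b(c)$.

The squared distance between the means of the true model and a decoy is constant. Between two decoys it varies by a factor of at most $5$. By $(\star)$, the eluder dimension is at most $5$.

Every decoy claims a larger value than $f^*$ and plays $a=-1$, at regret $\gamma/2$. Whenever some decoy has smaller empirical loss than $f^*$, OPERA selects a decoy. Indeed, if $f^*$ is feasible then so is that decoy.

After $t$ episodes, let $S_c$ be the sum of the signs observed in context $c$, and let $X=\sum_c|S_c|$. The loss of the best decoy minus the loss of $f^*$ equals $(11\gamma^2t-2\gamma X)/4$.

We have $\mathbb ES_c^2=t/n$ and $\mathbb ES_c^4\le t/n+3(t/n)^2$. Put $x=\min(t,\sqrt{nt})$. Hölder's inequality gives $\mathbb EX\ge x/2$. The bounds $X\le t$ and $X^2\le n\sum_cS_c^2$ give $\mathbb EX^2\le x^2$.

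By the Paley–Zygmund inequality, with probability at least $1/16$,
$$X\ge x/4\ge t\sqrt{n/T}/4=6\gamma t.$$
On this event a decoy has smaller loss. The expected regret is at least $\gamma T/32=\Omega(\sqrt{d_sT})$. ∎

### C.3 Proofs of Corollaries 12 and 13

For Corollary 12, take $\psi=s'$ and couple the noise in the two models. This gives
$$|(\mathbb P_{h,f}-\mathbb P_h)V_{h+1,f}|\le L\|m_{h,f}-m_{h,f^*}\|,$$
so Assumption 4 holds with $\kappa=1/L$.

Consider a sequence of length $k$ as in Definition 2, with features $\phi_t$ and scale $\epsilon\ge T^{-1/2}$. Put $\Sigma_t=\epsilon^2I/4+\sum_{i<t}\phi_i\phi_i^\top$. Let $U,U'$ witness index $t$. Let $e$ be the unit vector along $(U-U')\phi_t$, and put $w=(U-U')^\top e$.

Then $\|w\|_{\Sigma_t}^2\le2b^2\epsilon^2$ and $\langle w,\phi_t\rangle>\epsilon$. Hence $\|\phi_t\|^2_{\Sigma_t^{-1}}\ge1/(2b^2)$. Comparing determinants yields
$$\big(1+1/(2b^2)\big)^k\le(1+4kT)^{d_\phi},$$
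so $d=\tilde O(b^2d_\phi)$. Now apply Theorem 9 with
$$\sqrt{\tfrac12\log D\log K}\le c\log K+\frac{\log D}{8c}.$$

The upper bound in Corollary 13 is immediate. For the lower bound, use the MDPs of §C.1 and take as discriminators the signs of the coordinates of $y$. If two hypotheses first differ at level $j$, their distance lies in $[2\rho_{j+1},2\rho_j]$ at every $(c,a)$. So $(\star)$ applies with $k=q$, and the rest of the proof is unchanged. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma 7

Merge experts with equal predictions, so that the weights form a positive distribution $p$ on finitely many points $z\in\mathbb B$. Define
$$\Psi\big(\mu,(\theta_z,b_z)_z\big)=\sum_zp(z)\Big[\langle\theta_z,z\rangle-\frac{\|\theta_z\|_*^2}{4\lambda}+b_z+1-\mathbb E_\mu e^{\langle\theta_z,Y\rangle+b_z}\Big].$$
This function is continuous, affine in $\mu$, and concave in the other variables.

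For fixed $\mu$, its maximizers are exactly those with $b_z=-\Lambda_\mu(\theta_z)$ and $\theta_z$ a maximizer in (1). Since $|\Lambda_\mu(\theta)|\le\|\theta\|_*$, all of them satisfy $\|\theta_z\|_*\le8\lambda$ and $|b_z|\le8\lambda$. Restrict the variables to this compact convex set. The probability measures on $\mathbb B$ form a weakly compact convex set, so the minimax theorem gives a saddle point.

At the saddle point, $w(y)=\sum_zp(z)e^{\langle\theta_z,y\rangle-\Lambda_\mu(\theta_z)}$ has $\mathbb E_\mu w=1$. Moreover, $\mu$ maximizes the expectation of $w$ among all probability measures on $\mathbb B$. Hence $w\le1$ on $\mathbb B$, which is (2). ∎

### D.2 Proof of Lemma 14

There are at most $(1+Te^W|\mathcal R|)^{d|\mathcal R|}$ experts, which gives the size bound.

We construct the hints round by round. Let $u_t$ be a nearest point of $L_t$ to $Z_t$. Let $r_t$ be the least radius in $\mathcal R$ with $r_t\ge\|u_t-Z_t\|$. Then
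$$r_t^2\le4\operatorname{dist}(Z_t,L_t)^2+1/T .$$
Let $f_t$ be the hypothesis picked from the constraints recorded before round $t$. If $\|m_{f_t}(x_t)-Z_t\|>2\sqrt d\,r_t$, add the hint naming $u_t$ and $r_t$, and set $z_t^\circ=u_t$. Otherwise set $z_t^\circ=m_{f_t}(x_t)$.

The true hypothesis satisfies every recorded constraint, so $f_t$ exists. The sequence $z_t^\circ$ is predictable. It satisfies $\|z_t^\circ-Z_t\|\le2\sqrt d\,r_t$ in every round, which gives the bound on $\alpha$.

It remains to count the hints. Suppose that rounds $t_1<\dots<t_{d+1}$ receive hints with the same radius $r$. For $i<j$, both $m_{f_{t_j}}(x_{t_i})$ and $Z_{t_i}$ lie within $r$ of $u_{t_i}$. Therefore
$$\sum_{i<j}\|m_{f_{t_j}}(x_{t_i})-m_{f^*}(x_{t_i})\|^2\le4dr^2<\|m_{f_{t_j}}(x_{t_j})-m_{f^*}(x_{t_j})\|^2 .$$
This is a sequence of length $d+1$ in Definition 2 at scale $2\sqrt d\,r\ge T^{-1/2}$, a contradiction.

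So there are at most $d|\mathcal R|$ hints, and they form an expert. Its prediction in round $t$ uses only hints up to time $t$, so it equals $z_t^\circ$. ∎

### D.3 Proof of Lemma 15

We first show that the list of $\mu$ is close to every point where $\Gamma_\mu$ is small.

**Lemma 17.** For $\lambda\ge\iota$, we have $\log|L(\mu)|\le4\tau\lambda$, and
$$\operatorname{dist}(z,L(\mu))^2\le16\,\Gamma_\mu(z)/\lambda+2/T\quad\text{for all }z .$$

*Proof.* For each $k$, the closed balls of radius $\sqrt{\tau/k}$ around the selected points are disjoint. So there are at most $4e^{2\tau\lambda}$ such points, and
$$|L(\mu)|\le21\tau Te^{2\tau\lambda}\le e^{4\tau\lambda}.$$

Let $\nu$ be a probability measure on $\mathbb B$, and let $\bar Y_k$ be the average of $k$ draws. Under $\nu$, each component $v$ of $\bar Y_k-\bar\nu$ has expected Euclidean norm at most $1/\sqrt k$. By the bounded differences inequality, this norm exceeds $(1+x)/\sqrt k$ with probability at most $e^{-x^2/2}$. Take $x^2=2\log(2|\mathcal V|)$, so that $(1+x)^2\le\tau$. The event
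$$E_k=\big\{\|\bar Y_k-\bar\nu\|\le\sqrt{\tau/k}\big\}$$
then has $\nu^{\otimes k}(E_k)\ge1/2$.

Write $\eta=\mathrm{KL}(\nu\|\mu)$. Data processing gives
$$k\eta\ge\tfrac12\log\frac1{\mu^{\otimes k}(E_k)}-\log2 .$$
So $\bar\nu$ is $k$-heavy whenever $k\eta\le\tau\lambda$. If also $k\le\lceil4\tau T\rceil$, maximality gives $\operatorname{dist}(\bar\nu,L(\mu))^2\le4\tau/k$.

Choose $k=\min(\lceil4\tau T\rceil,\lfloor\tau\lambda/\eta\rfloor)$. If this is zero, then $\eta/\lambda>1$ and we use $0\in L(\mu)$ instead. In all cases,
$$\operatorname{dist}(\bar\nu,L(\mu))^2\le8\eta/\lambda+1/T.\tag{7}$$

The convex conjugate of $\Lambda_\mu$ is $u\mapsto\inf\{\mathrm{KL}(\nu\|\mu):\bar\nu=u\}$. The conjugate of $\|\cdot\|_*^2/(4\lambda)$ is $\lambda\|\cdot\|^2$. The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, so
$$\Gamma_\mu(z)=\inf_\nu\big\{\mathrm{KL}(\nu\|\mu)+\lambda\|z-\bar\nu\|^2\big\}.$$
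Combine this with (7) and $\operatorname{dist}(z,L)^2\le2\|z-\bar\nu\|^2+2\operatorname{dist}(\bar\nu,L)^2$. ∎

*Proof of Lemma 15.* Write $\theta_t=\theta_t(z_t^\circ)$. This sequence is predictable, even though the identity of the tracking expert need not be. No union bound over experts is therefore needed.

By (2), every normalizing constant in the weight update is at most one. The weight of the tracking expert starts at $1/|\mathcal E|$ and never exceeds one. So on every path,
$$\sum_t\big[\langle\theta_t,Y_t\rangle-\Lambda_{\mu_t}(\theta_t)\big]\le\log|\mathcal E|.$$
Since $\theta_t$ is a maximizer in (1), the $t$-th summand equals
$$\Gamma_{\mu_t}(z_t^\circ)+\frac{\|\theta_t\|_*^2}{4\lambda}+\langle\theta_t,Z_t-z_t^\circ\rangle+\langle\theta_t,Y_t-Z_t\rangle .$$

The third term is at least $-\|\theta_t\|_*^2/(8\lambda)-2\lambda\|Z_t-z_t^\circ\|^2$. For the fourth term, apply Hoeffding's lemma with parameter $1/(4\lambda)$ and then Markov's inequality. With probability at least $1-e^{-\iota}$,
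$$\sum_t\langle\theta_t,Y_t-Z_t\rangle\ge-\sum_t\frac{\|\theta_t\|_*^2}{8\lambda}-4\lambda\iota .$$
The quadratic terms cancel, leaving
$$\sum_t\Gamma_{\mu_t}(z_t^\circ)\le\log|\mathcal E|+2\lambda\alpha+4\lambda\iota.\tag{8}$$

For (i), Lemma 17 gives
$$\sum_t\operatorname{dist}(Z_t,L(\mu_t))^2\le2\alpha+\frac{32}\lambda\sum_t\Gamma_{\mu_t}(z_t^\circ)+4,$$
and we substitute (8).

For (ii), Hoeffding's lemma gives $\Lambda_\mu(\theta)\le\langle\theta,\bar\mu\rangle+\|\theta\|_*^2/2$. With $\lambda=1$, it follows that $\Gamma_\mu(z)\ge\|z-\bar\mu\|^2/3$. Hence
$$\sum_t\|\bar\mu_t-Z_t\|^2\le2\alpha+6\sum_t\Gamma_{\mu_t}(z_t^\circ),$$
and (8) completes the proof. ∎

### D.4 Proof of Lemma 16

This is the pigeonhole argument of Russo and Van Roy (2013). Fix $\epsilon\ge T^{-1/2}$ and process the rounds with $\Delta_t>\epsilon$ in order. Place round $t$ in the first bucket $B$, possibly empty, such that
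$$\sum_{i\in B}\|m_{f^t}(x_i)-Z_i\|^2\le\epsilon^2 .$$
By (5), at most $4\beta/\epsilon^2$ buckets can refuse it. Each bucket is a sequence as in Definition 2, so it holds at most $d$ rounds. Thus at most $(4\beta/\epsilon^2+1)d$ rounds have $\Delta_t>\epsilon$. Since $\Delta_t\le2$,
$$\sum_t\Delta_t^2\le1+\int_{1/T}^4\Big(\frac{4\beta}u+1\Big)d\;\mathrm du\le1+4d+4d\beta\log(4T).\qquad∎$$
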